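# An Additive Approximation Scheme for Minimum Changeover Cost Arborescences in Planar Digraphs of Bounded Out-Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Minimum Changeover Cost Arborescence problem the arcs of an $n$-node digraph are colored, and each arc of a spanning arborescence pays a cost that depends on its color and on the color of the preceding arc. Unless P = NP, the problem admits no approximation ratio, even on planar digraphs of bounded degree. We show that on planar digraphs of bounded out-degree it has an additive approximation scheme. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm returns a spanning arborescence of expected cost at most $opt+\varepsilon n d_{\max}$, where $d_{\max}$ is the largest entry of the cost matrix. The number of colors is arbitrary. If all entries are positive and their ratio is bounded, this is a $(1+\varepsilon)$-approximation scheme. Achieving error $n^{1-\alpha}d_{\max}$ is NP-hard for every $\alpha>0$, and without planarity so is achieving some linear error. The scheme extends to all sums of uniformly bounded node costs, over arborescences or 0–1 flows of planar digraphs.

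*Keywords:* network optimization, changeover cost, planar digraphs, approximation scheme, linear programming

## 1. Introduction

Let $G=(N,A)$ be a digraph with $n$ nodes and no loops or repeated arcs, in which every node is reachable from a root $r$. Each arc has one of $k$ colors, and $D=(d_{ab})$ is a non-negative $k\times k$ matrix. In a spanning arborescence $T$ rooted at $r$, an arc of color $b$ leaving a node $j\ne r$ pays $d_{ab}$, where $a$ is the color of the arc entering $j$. The total is the *changeover cost* $d(T)$. The problem MinCCA asks for an arborescence that minimizes it.

MinCCA was introduced by Galbiati, Gualandi and Maffioli [13] to model the devices installed where a network changes carrier. Galbiati, Gualandi, Traversi and Baumann [14] proved that it is very hard to approximate on digraphs of bounded degree, and found that sparse instances with a few hundred nodes resist branch-and-cut. Later work gave further hardness results and algorithms for special cases [17], and exact algorithms for bounded treewidth [16]. The problem is NP-hard on planar graphs of maximum degree four [15]. We know of no earlier approximation scheme for planar instances.

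The lower bounds on approximation ratios rely on instances whose optimum is tiny compared with $nd_{\max}$. In the uniform-cost experiments of [14], however, the optimum is a sizeable fraction of $n$. For such instances the relevant question is whether the cost *per node* can be optimized to any prescribed accuracy. We prove that it can on planar digraphs of bounded out-degree: a randomized polynomial-time algorithm has expected error at most $\varepsilon nd_{\max}$. This includes the undirected version of [15] on planar graphs of bounded degree, since an edge can be replaced by two opposite arcs.

The usual route to planar approximation schemes is to solve small pieces separately and mend the solution near their boundaries [2]. Mezei, Wrochna and Živný [23] give general conditions on hard constraints under which this works. Arborescences cannot be mended locally. Consider a long path with arcs in both directions that is accessible only at its ends. If its two halves are oriented away from the midpoint, a whole half must be reversed. Such long dependencies can occur at many scales, and the costs couple them to one another.

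We use Temperley's bijection [20] to replace arborescences by integer potentials subject to difference constraints. We then round a linear program to a random potential that is nearly optimal but may be infeasible, although it violates each implied constraint only with small probability. The main step shows that in a planar graph such a potential is close to a feasible one.

Section 2 shows that both planarity and an additive error are needed. Section 3 gives the formulations. Section 4 describes the rounding and Section 5 the repair of infeasible potentials. Section 6 proves the main theorem, and Section 7 draws some conclusions.

## 2. Complexity

The following simple reduction delimits what can be hoped for. Related reductions appear in [14, 15, 17].

Let $\Phi$ be a formula with at most three literals per clause and boundedly many occurrences per variable. Create a root, a node for each variable and a node for each clause. Add an arc from each variable to each clause containing it, green if the occurrence is positive and blue otherwise.

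Choose a rooted tree $S$ of bounded degree on the root and the variables. For each edge of $S$ from a parent $u$ to a child $z$, add two nodes $p,q$, white arcs $(u,p)$ and $(u,q)$, a green arc $(p,z)$ and a blue arc $(q,z)$. A change between green and blue costs 1, and all other costs are 0.

The digraph is acyclic, so every choice of entering arcs is an arborescence. Read the color entering a variable as its truth value. A clause can be entered for free exactly when it is satisfied. Hence $opt$ is the minimum number of unsatisfied clauses.

**Theorem 1.** *Consider MinCCA with three colors, 0–1 costs and bounded degree.*

*(a) For every $\alpha>0$, it is NP-hard to distinguish $opt=0$ from $opt\ge n^{1-\alpha}$ on planar digraphs.*

*(b) For some $\alpha>0$, it is NP-hard to distinguish $opt=0$ from $opt\ge\alpha n$ on general digraphs.*

*Proof.* For (b), let $S$ be a path and use the gap version of 3SAT with five occurrences per variable [11].

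For (a), satisfiability is NP-hard for formulas of the above kind with a planar incidence graph [6]. In each component of that graph choose a spanning tree rooted at a variable on the outer face. Join every other variable in $S$ to its grandparent. A clause has degree at most three, so any two of its edges are consecutive, and the new edge can be drawn alongside them without crossings. Join the root and the chosen variables by a path in the outer face. The resulting digraph is planar.

Applied to $t$ disjoint copies of $\Phi$, the construction gives $n=O(t|\Phi|)$ and either $opt=0$ or $opt\ge t$. Take $t$ to be a sufficiently large polynomial in $|\Phi|$. □

## 3. Formulations

### 3.1. Potential formulation

An instance of the *Local Potential* problem, LocPot, has a connected planar graph $\Gamma=(V,E)$ with $\nu$ vertices. Each edge $uv$ has two bounds $b(u,v),b(v,u)\in\{0,1\}$, not both equal to 1. A *potential* is a function $h:V\to\mathbb Z$. It is *feasible* if

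$$h(v)-h(u)\le b(u,v)\quad\text{for both orientations of every edge.}\tag{1}$$

The instance also has a family of *terms*. Each term is a connected set $F\subseteq V$ of at most $s$ vertices, and each vertex lies in at most $s$ terms. A *pattern* of $F$ is an integer function on $F$ that satisfies (1) inside $F$, taken up to an additive constant. Each pattern has an arbitrary rational cost in $[0,M_F]$.

For a potential $y$, let $f_F(y)$ be the cost of its restriction to $F$ if this is a pattern, and $M_F$ otherwise. The goal is to minimize $f=\sum_F f_F$ over feasible potentials.

For a path $P$ traversed from $u$ to $v$, let $b(P)$ be the sum of its bounds in that direction. Let $\delta(u,v)$ be the minimum of $b(P)$ over such paths. A potential $y$ *violates* the pair $(u,v)$ if $y(v)-y(u)>\delta(u,v)$. We use three elementary facts.

- Feasibility is preserved by pointwise minima, pointwise maxima and addition of integer constants.
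- The potentials $\delta(u,\cdot)$ and $-\delta(\cdot,u)$ are feasible.
- If $g^-\le g^+$ are feasible, then *clipping* $y$ to $\max(g^-,\min(y,g^+))$ creates no new violated pair.

We now express arborescences as potentials. Call an objective *node-local* if it is a sum $\sum_j\varphi_j$, where $\varphi_j$ is an efficiently computable function of the set of chosen arcs incident with $j$. The changeover cost is node-local.

Embed $G$ in the plane and let $\widehat G$ be the superposition of $G$ and its dual. It has a black vertex for each node and each face of $G$, and a white vertex for each arc. Each white vertex has four *links*: to the head, to the tail, and to the faces on the two sides. Fix a face $f_0$ incident with $r$. *Forbid* all links to tails, and all links to $r$ or $f_0$.

**Proposition 1** (Kenyon, Propp and Wilson [20, Theorem 1]). *Spanning arborescences of $G$ rooted at $r$ are in bijection with the perfect matchings of $\widehat G-\{r,f_0\}$ that use no forbidden link. An arc belongs to the arborescence exactly when it is matched to its head.*

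**Lemma 1.** *Let $G$ be planar, and consider a node-local objective with $0\le\varphi_j\le M$ in which $\varphi_j=0$ at all nodes of degree greater than $\Delta_0$. Minimizing it over spanning arborescences reduces in polynomial time to LocPot with $s=4\Delta_0$, at most $n$ terms and $M_F=M$.*

*Proof.* Fix one matching as in Proposition 1, and orient all links from black to white. Subtracting the fixed matching turns the matchings into exactly those integer circulations whose values lie in $\{-1,0\}$ on its links, in $\{0,1\}$ on the other allowed links, and are 0 on forbidden links.

The integer circulations of a connected plane graph are exactly the differences, across its edges, of integer functions on its faces (see [21]). Taking $\Gamma$ to be the dual of $\widehat G$ therefore gives (1). We drop loops, and merge parallel edges by keeping the smaller bounds.

For a node $j$ of degree at most $\Delta_0$, let $F_j$ consist of the faces of $\widehat G$ around the white vertices of the arcs incident with $j$. The potential on $F_j$ determines which of these arcs are chosen, and hence determines $\varphi_j$. The set $F_j$ has at most $4\Delta_0$ elements. It is connected, because arcs consecutive around $j$ share a face. Finally, each face of $\widehat G$ touches at most two white vertices, so it lies in at most four terms. □

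### 3.2. Linear relaxation

Let $\mathcal K$ be the polytope of pairs $\xi=(x,\pi)$ defined as follows. The function $x:V\to\mathbb R$ satisfies (1) and vanishes at one designated vertex. For each term $F$, $\pi_F$ is a distribution on the patterns of $F$ whose mean increment along each edge inside $F$ equals that of $x$.

Write $f_F(\xi)$ for the expected cost under $\pi_F$, and $f(\xi)=\sum_F f_F(\xi)$. Every feasible potential gives a point of $\mathcal K$ of the same cost.

Fix $\xi\in\mathcal K$. Give each edge $uv$ the *length* $\ell(uv)$ equal to the distance from $x(v)-x(u)$ to a nearest integer. Since the bounds are integers, every path $P$ from $u$ to $v$ satisfies

$$\ell(P)\le b(P)-\bigl(x(v)-x(u)\bigr).\tag{2}$$

For each pair $u,v$ fix an $\ell$-shortest path, and let $t(u,v)$ be the sum of the nearest integers along it. If $(x',\pi')$ is any random point of $\mathcal K$ with mean $\xi$, then

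$$\mathbb E\,\bigl|x'(v)-x'(u)-t(u,v)\bigr|\le \operatorname{dist}_\ell(u,v).\tag{3}$$

Indeed, on each edge the nearest integer is an endpoint of the allowed interval. The deviation from it has constant sign, so its mean absolute value is the length of the edge. Summing along the path gives (3).

### 3.3. Decompositions

We strengthen $\mathcal K$ using a decomposition that depends on $\xi$. Two known results are needed, in which $c_1$ and $c_2$ are absolute constants.

**Proposition 2** (Klein, Plotkin and Rao [22]; see also [10]). *Given a planar graph with edge lengths $\ell\ge0$ and $\rho>0$, one can sample in polynomial time a partition into connected parts with the following properties. Two vertices of the same part are at distance at most $\rho$ in the whole graph. Each edge $e$ is cut with probability at most $c_1\ell(e)/\rho$.*

**Proposition 3** (Djidjev [7]). *Given a planar graph with non-negative vertex costs $w$ and non-negative vertex masses, one can find in polynomial time a vertex set of cost at most $c_2(\sum_v w(v)^2)^{1/2}$ whose removal leaves components with at most $2/3$ of the total mass each.*

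Suppose that $V$ is partitioned into connected *clusters*, that some clusters are *deleted*, and that the others are arranged in a rooted forest. A path of $\Gamma$ is *organized* if it meets no deleted cluster and one of the clusters it meets is an ancestor of all the others. A term is *organized* if it meets no deleted cluster and all the clusters it meets lie on one root-to-leaf path.

The next proof exempts a few expensive vertices from the separators, an idea also found in [9].

**Lemma 2.** *Fix $s$ and $\beta>0$. For any partition into connected clusters, one can sample in polynomial time a deleted set and a forest of depth $O(\log\nu)$ such that:*

*(a) every path meeting no deleted cluster is organized;*

*(b) each cluster is deleted with probability at most $\beta$, and each term is organized with probability at least $1-\beta$.*

*Proof.* Call a deleted cluster or an unorganized term *lost*. By the multiplicative weights method [1], it suffices to achieve (a) and lose weight at most $\beta/2$, for any given probability weights $\mu$ on clusters and terms. Put

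$$w(v)=\frac1\nu+\sum_{F\ni v}\mu(F),\qquad w(C)=\mu(C)+\sum_{v\in C}w(v).$$

These numbers sum to at most $2s+3$ over all vertices and clusters.

We recurse on sets $U\subseteq V$, starting from $V$ with all clusters *closed*. A closed cluster is never split. To *open* a cluster is to put it in the forest, as a child of the cluster opened last in the current branch of the recursion, or as a root if there is none. The *items* of $U$ are its closed clusters and its vertices that belong to opened clusters. Let

$$\Psi=\sum_{v\in U}w(v)^2+\sum_{\text{closed }C\subseteq U}w(C)^2 .$$

Fix a small $\gamma>0$. While $U$ is nonempty, consider its heaviest item.

1. If this is a cluster of weight at least $\gamma\sqrt\Psi$, open it.
2. If it is a vertex $v$ of weight at least $\gamma\sqrt\Psi$, open successively all closed clusters of $U$ that meet a term containing $v$. There are at most $s^2$ of them. Then remove $v$.
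3. Otherwise contract the closed clusters in $\Gamma[U]$. Apply Proposition 3 with costs $w$, giving each item its share of $\Psi$ as mass. Remove the separator, delete the closed clusters in it, and recurse on the components.

Steps 1 and 2 multiply $\Psi$ by at most $1-\gamma^2$. Since $\nu^{-2}\le\Psi\le(2s+3)^2$, the forest has depth $O(\log\nu)$.

A path meeting no deleted cluster stays inside one set $U$ until one of its clusters is opened. That cluster becomes an ancestor of the others, which proves (a). A term stays inside one set $U$ until one of its vertices is removed. If this happens in step 2, the term is organized. Hence the lost weight is at most the total cost of the separators.

In step 3, charge $c_2w(i)^2/\sqrt\Psi$ to each vertex or cluster $i$ counted in $\Psi$. This pays for the separator. At each such step $w(i)\le\gamma\sqrt\Psi$, and $\Psi$ is then multiplied by at most $2/3$. The total charge to $i$ is therefore at most

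$$c_2\gamma w(i)\sum_{j\ge0}(2/3)^{j/2}\le6c_2\gamma w(i).$$

Choose $\gamma$ so that $6c_2\gamma(2s+3)\le\beta/2$. □

A *decomposition* $\mathcal S$ consists of a partition into *pieces* of $\ell$-diameter at most $\rho$, a refinement into connected clusters of $\ell$-diameter at most $\sigma$, and a deleted set and forest as above. Diameters are measured in $\Gamma$. A path or term is *covered* if it is organized and lies in one piece.

**Lemma 3.** *Fix $s$, $\lambda\ge s$ and $\beta,\sigma>0$. For a suitable constant $\rho$, one can sample in polynomial time a decomposition of depth at most $Q=O(\log\nu)$ that covers each term, and each fixed path of length at most $\lambda$, with probability at least $1-\beta$.*

*Proof.* Obtain the pieces from Proposition 2 with $\rho=2c_1\lambda/\beta$. The path, or a spanning tree of the term, is cut with probability at most $\beta/2$. Apply Proposition 2 again with $\sigma$, and take as clusters the connected components of the parts of the common refinement. The path meets on average at most $c=1+c_1\lambda/\rho+c_1\lambda/\sigma$ clusters. Now apply Lemma 2 with parameter $\beta/(2c)$. □

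### 3.4. Extended formulation

Our extended formulation has variables for the root paths of the forest, as in the linear program of Gupta, Talwar and Witmer [19]. Choose a center in each piece and a representative $v_C$ in each cluster $C$. If $o$ is the center of the piece containing $C$, the *query* of $C$ is the affine function

$$q_C(h)=h(v_C)-h(o)-t(o,v_C).$$

On feasible potentials it takes integer values in $[-2\nu,2\nu]$.

A *transcript* for a cluster $C$ of the forest is a sequence of such values, read as answers to the queries from the root down to $C$. It is cut off right after the sum of the absolute values first exceeds $B=Q\rho/\sigma$. A query is *asked* if the transcript contains its answer. There are at most $(4\nu+1)2^{O(Q+B)}=\nu^{O(1)}$ transcripts.

Let $\mathcal K(\mathcal S)$ be the set of points $\xi'\in\mathcal K$ for which there are masses $p(C,\omega)\ge0$ and points $\xi(C,\omega)\in\mathcal K$, indexed by the clusters of the forest and their transcripts, that satisfy two conditions.

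- The point $\xi(C,\omega)$ gives the recorded answer to every query asked in $\omega$.
- If $C'$ is the parent of $C$, then for every transcript $\omega'$ for $C'$,

$$\sum_{\omega\text{ extends }\omega'}p(C,\omega)\,\bigl(1,\xi(C,\omega)\bigr)=p(C',\omega')\,\bigl(1,\xi(C',\omega')\bigr).\tag{4}$$

A transcript that has been cut off is its own only extension. For a root $C$, the sum in (4) runs over all transcripts and the right side is $(1,\xi')$.

In the variables $p$ and $p\,\xi$ this is a linear program of polynomial size. Every feasible potential gives a point of $\mathcal K(\mathcal S)$: put mass one on its own transcripts.

## 4. Rounding

Throughout this section $\mathcal S$ is a decomposition built from $\xi=(x,\pi)$ with $\sigma\le1/4$, and we assume that $\xi\in\mathcal K(\mathcal S)$.

### 4.1. Sampling

Choose transcripts down the forest, using the conditional probabilities given by (4). Each cluster $C$ receives a random point $(x_C,\pi_C)\in\mathcal K$ with mean $\xi$. Give deleted clusters the point $\xi$ itself. For a vertex $v$ in a cluster $C$ whose piece has center $o$, put

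$$z(v)=x_C(v)-x_C(o)+\lfloor x(o)\rfloor,\qquad y(v)=\lfloor z(v)+\alpha\rfloor ,$$

where $\alpha$ is uniform in $[0,1)$ and common to all vertices.

**Lemma 4.** *The random potential $y$ has the following properties.*

*(a) $|\mathbb E\,y(v)-\lfloor x(v)\rfloor|\le1$ and $|y(v)-\mathbb E\,y(v)|\le2\nu$ for every $v$.*

*(b) $\mathbb E\,(y(v)-y(u)-b(P))^+\le2\sigma$ for every covered path $P$ from $u$ to $v$.*

*(c) $\mathbb E f_F(y)\le f_F(\xi)+3s\sigma M_F$ for every covered term $F$.*

*Proof.* Part (a) follows from $\mathbb E\,y(v)=x(v)-x(o)+\lfloor x(o)\rfloor$ and $|x_C(v)-x_C(o)|\le\nu$.

For $v\in C$ write $e(x',v)=|x'(v)-x'(v_C)-t(v_C,v)|$. By (3), $\mathbb E\,e(x_{C'},v)\le\sigma$ for every cluster $C'$.

(b) Let $C$ be the top cluster met by $P$, and fix $p\in P\cap C$. Let $x'$ and $x''$ be the functions received by the clusters of $u$ and $v$, shifted to vanish at their common center $o$. Then $x'(v_C)=x''(v_C)$. Indeed, if the query of $C$ is asked, both give the same answer to it. If it is not asked, then $x'=x''$ by (4).

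Apply (1) to $x'$ before $p$ and to $x''$ after $p$. This gives

$$z(v)-z(u)-b(P)\le x''(p)-x'(p)\le e(x',p)+e(x'',p).$$

Given $z$, the difference $y(v)-y(u)$ is the floor or the ceiling of $z(v)-z(u)$, with that mean. Since $b(P)$ is an integer, rounding does not change the expected positive excess.

(c) Let $C^*$ be the deepest cluster meeting $F$. By (3), $\mathbb E|q_C(x_C)|\le\rho$ for every $C$. By Markov's inequality, the query of $C^*$ fails to be asked with probability at most $Q\rho/B=\sigma$.

Suppose it is asked. For $v\in F\cap C$ define the integer

$$\hat y(v)=x_C(v_C)-x_C(o)+\lfloor x(o)\rfloor+t(v_C,v).$$

Replacing $x_C$ by $x_{C^*}$ does not change this value. Given the transcripts, $y(v)\ne\hat y(v)$ with probability at most $e(x_C,v)$.

Draw a pattern of $F$ from $\pi_{C^*}$. Its unconditional law is $\pi_F$. On an edge $uv$ of a spanning tree of $F$, its increment takes at most two consecutive values and has mean $x_{C^*}(v)-x_{C^*}(u)$. So it differs from $\hat y(v)-\hat y(u)$ with probability at most $e(x_{C^*},u)+e(x_{C^*},v)$.

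Altogether, $y$ differs from the drawn pattern with probability at most $\sigma+s\sigma+2(s-1)\sigma\le3s\sigma$. □

### 4.2. Blending

The potential $y$ may fluctuate widely around $x$, so adjacent pieces need not fit together. We reduce the fluctuation to a constant that does not depend on $\rho$. The construction is a discrete form of the laminates used in the calculus of variations [5].

For an integer $m\ge1$, choose a uniform phase $\phi\in\{0,\dots,2m-1\}$. Define $\psi:\mathbb Z\to\mathbb Z$ by $\psi(0)=0$ and

$$\psi(i+1)-\psi(i)=\begin{cases}1&\text{if }(i+\phi)\bmod 2m<m,\\0&\text{otherwise.}\end{cases}$$

Then $\mathbb E\,\psi(i)=i/2$ and $|\psi(i)-i/2|\le m/2$. The *$m$-blend* of a random potential is $y_1+\psi(y_2-y_1)$, where $y_1,y_2$ are independent copies of it.

**Lemma 5.** *For every integer $m\ge1$, one can sample in polynomial time a potential $y^*$ such that:*

*(a) $\mathbb E\,(y^*(v)-\lfloor x(v)\rfloor)^2\le77m^2$ for every $v$;*

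*(b) $\mathbb E\,(y^*(v)-y^*(u)-b(P))^+\le2\sigma$ for every covered path $P$ from $u$ to $v$;*

*(c) $\mathbb E f_F(y^*)\le f_F(\xi)+(3s\sigma+8s/m)M_F$ for every covered term $F$.*

*Proof.* Consider one $m$-blend of a random potential satisfying (b). At each vertex it preserves the mean. The new variance is at most half the old one plus $m^2/4$.

Given $y_1$ and $y_2$, the increment of the blend from $u$ to $v$ lies between their two increments, and its mean is their average. By convexity of the positive part, (b) is preserved.

Let $F$ be a covered term. Its edges are covered paths, so by (b) each copy has expected absolute increment at most $1+4\sigma\le2$ on each of them. Thus the oscillation of $y_2-y_1$ on $F$ has mean at most $4s$.

It follows that, except with probability $4s/m$, the function $\psi$ has constant slope between the minimum and the maximum of $y_2-y_1$ on $F$. The two slopes are equally likely. They make the blend agree on $F$, up to a constant, with $y_1$ or with $y_2$. So the expected cost of $F$ grows by at most $4sM_F/m$.

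Now let $J=\lceil2\log_2(2\nu)\rceil$. Starting from $y$, apply the $mi^2$-blend for $i=J,J-1,\dots,1$. This uses $2^J=O(\nu^2)$ samples of $y$. Since $\sum i^{-2}<2$, part (c) follows. Since $\sum i^4/2^i=150$, the final variance is at most

$$(2\nu)^22^{-J}+\sum_{i\ge1}2^{1-i}m^2i^4/4\le1+75m^2 .$$

Together with Lemma 4(a), this proves (a). □

## 5. Repair

We now show that a random potential of bounded range that rarely violates any given pair is close to a feasible one. Violated pairs are a standard tool in monotonicity testing [3, 12]. Our argument uses layers of alternating reachability, as in Thorup [24]. It bounds the depth of a recursion by building a forbidden minor, in the spirit of Dvořák's Baker game [8]. It is an existence proof, and the algorithm does not run it.

Let $h_0$ be feasible, and let $y$ be a random potential with $h_0\le y\le h_0+R$. After subtracting $h_0$ and adjusting the bounds, we may assume $h_0=0$. The bounds of each edge are still in $\{0,1\}$ and not both 1.

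Call a path *monotone* if all its bounds in one direction are 0. Every feasible potential is monotone along such a path. Single vertices and single edges are monotone paths.

### 5.1. States and operations

A *state* consists of feasible potentials $g^-\le g^+$, initially $0$ and $R$, together with the law of $y$ conditioned on what has been observed. Let $\bar y$ be $y$ clipped to $[g^-,g^+]$. The *defect* of the state is the maximum, over all pairs, of the probability that $\bar y$ violates the pair. A vertex is *fixed* if $g^-(v)=g^+(v)$. A *cell* is a connected component of the unfixed vertices.

An *operation* on a cell $X$ chooses feasible potentials with $g^-\le g'\le g''\le g^+$. It replaces $(g^-,g^+)$ by $(g',g'')$ on $X$ only. Since the neighbors of $X$ are fixed, the new bounds are feasible. The cell then breaks into fixed vertices and smaller cells, and each smaller cell continues separately with its own copy of the state.

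An operation *harms* $v$ if it changes $\bar y(v)$. An operation that observes nothing about $y$ does not increase the defect. We use three operations.

**Trim.** Let $\theta\le1/8$, and suppose the defect is at most $\theta$. Let $q(u)$ be the least integer with $\Pr[\bar y(u)>q(u)]\le\theta$, and put

$$g''(v)=\min_u\bigl(q(u)+\delta(u,v)\bigr).$$

This potential is feasible, and $g^-\le g''\le q\le g^+$. Considering a minimizing $u$ gives $\Pr[\bar y(v)>g''(v)]\le2\theta$. The minimality of $q(v)$ gives $\Pr[\bar y(v)\ge g''(v)]>\theta$.

Define $g'$ symmetrically. Since $4\theta<1$, we have $g'\le g''$. Thus:

- a trim harms $v$ with probability at most $4\theta$, and with probability 0 unless it shrinks the interval of $v$;
- after the trim, at no unfixed vertex of $X$ does $\bar y$ take a single value with probability $1-\theta$ or more.

Whether an interval shrinks is determined by the state, and it can shrink at most $R$ times. Hence any number of trims with parameter $\theta$ harm $v$ with total probability at most $4R\theta$.

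**Chop.** Fix $a_0\in X$ and an integer $L$. For $v\in X$, let $\zeta(v)$ be the least number of monotone paths in $X$ whose concatenation leads from $a_0$ to $v$. Call a minimum concatenation a *route*, and its paths *segments*. On the $i$-th segment of a route, $\zeta$ takes only the values $i-1$ and $i$.

Choose a uniform residue modulo $L$, and let $S$ be the set of vertices of $X$ where $\zeta$ has that residue. Put $g'=g^-$ and

$$g''(v)=\min\Bigl(g^+(v),\ \min_{u\in S}\bigl(g^-(u)+\delta(u,v)\bigr)\Bigr).$$

This fixes $S$. Each remaining cell lies in a strip $t<\zeta<t+L$, where $t$ has the chosen residue and may be negative.

Suppose $v$ is harmed. Then $g^-(u)+\delta(u,v)<g^+(v)$ for some $u\in S$, and in particular $\delta(u,v)<R$. A path attaining $\delta(u,v)$ contains no fixed vertex $p$, for otherwise

$$g^-(u)+\delta(u,v)\ge g^-(p)+\delta(p,v)=g^+(p)+\delta(p,v)\ge g^+(v).$$

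So the path lies in $X$ and splits into at most $2R$ monotone paths, whence $|\zeta(u)-\zeta(v)|\le2R$. A chop therefore harms $v$ with probability at most $(4R+1)/L$.

**Reveal.** Let $P$ be a monotone path. We claim that for every $\gamma>0$ there is a constant $\Lambda=\Lambda(\gamma,R)$ with the following property. If the defect $\eta$ is at most $1/\Lambda$, then some operation fixes $P\cap X$, harms each vertex with probability at most $\gamma$, and multiplies the defect by at most $\Lambda$.

Order $P$ so that feasible potentials are non-decreasing along it, and let $\alpha>0$ be small. Scan $P$, starting a new block whenever the mean of $\bar y$ exceeds its mean at the start of the current block by more than $\alpha$. There are at most $R/\alpha+1$ blocks. If $p$ lies in a block starting at $p_0$, then

$$\mathbb E|\bar y(p)-\bar y(p_0)|\le\alpha+2R\eta.$$

Observe $\bar y$ at the starts of the blocks. Let $\kappa(p)$ be the largest value observed at or before $p$. Then $\kappa$ is non-decreasing, and

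$$\Pr[\kappa(p)\ne\bar y(p)]\le\alpha+(2R+R/\alpha)\eta.\tag{5}$$

Define the feasible potentials

$$U^+(v)=\min_{p\in P}\bigl(\kappa(p)+\delta(p,v)\bigr),\qquad U^-(v)=\max_{p\in P}\bigl(\kappa(p)-\delta(v,p)\bigr).$$

Obtain $g''$ and $g'$ by clipping $U^+$ and $\min(U^+,U^-)$ to $[g^-,g^+]$. They agree on $P$, since $U^+\le\kappa\le U^-$ there.

A vertex $v$ is harmed only if $\bar y(v)>U^+(v)$ or $\bar y(v)<U^-(v)$. In the first case, $\bar y(v)>\kappa(p)+\delta(p,v)$ for some $p$ with $\delta(p,v)<R$. Since $\kappa$ is non-decreasing, we may take $p$ to be the first vertex of $P$ with that value of $\delta(p,v)$.

This leaves at most $R$ candidates for $p$, and they do not depend on the observation. For one of them, either $\kappa(p)\ne\bar y(p)$ or the pair $(p,v)$ is violated. The second case is symmetric. By (5), the probability of harm is at most $2R\alpha+O_{R,\alpha}(\eta)$.

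There are at most $H=(R+1)^{R/\alpha+1}$ possible observations. If the observation has probability below $\alpha/H$, we instead fix all of $X$ at $g^-$ and stop. This happens with probability at most $\alpha$. Otherwise, conditioning multiplies the defect by at most $H/\alpha$. Choosing $\alpha$ small and then $\Lambda$ large proves the claim.

### 5.2. The recursion

Let $X$ be a cell. Let $Z_1,\dots,Z_j$ be connected vertex sets that are pairwise disjoint, pairwise adjacent and disjoint from $X$. A vertex $v\in X$ is *settled* once it is fixed or its cell is no longer adjacent to some $Z_i$.

**Lemma 6.** *For $0\le j\le4$ and $0<\gamma\le1$ there is a constant $\Lambda=\Lambda(j,\gamma,R)$ with the following property. If the defect is at most $1/\Lambda$, then some finite procedure of operations on $X$ and its subcells multiplies the defect by at most $\Lambda$, harms each vertex with probability at most $\gamma$, and settles each $v\in X$ with probability at least $1-\gamma$.*

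*Proof.* If $X$ is not adjacent to all the $Z_i$, nothing needs to be done. This is always so when $j=4$, because $\Gamma$ has no $K_5$ minor. We proceed by downward induction on $j$.

Choose $L$ with $(4R+1)/L\le\gamma/4$, and put $\theta=\gamma/(16R)$. Choose $\tau$ so that $\tau$ independent trials with success probability $\theta/2$ give more than $L(R+1)$ successes with probability at least $1-\gamma$. Put $\gamma'=\min(\theta/4,\gamma/(4\tau))$.

Pick $a_0\in X$, and pick $a_i\in X$ adjacent to $Z_i$ for $1\le i\le j$. Let $W$ consist of $a_0$ and routes from $a_0$ to the $a_i$. The procedure has three steps.

1. Chop $X$ from $a_0$.
2. In a cell lying in the strip $t<\zeta<t+L$, reveal $a_0$ and the segments of these routes with indices $t+1,\dots,t+L$. Use accuracy $\gamma/(4(3L+1))$ for each of these at most $3L+1$ reveals. The remaining cells of the strip are disjoint from
$$Z=W\cup\{u\in X:\zeta(u)\le t\}.$$
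The set $Z$ is connected and adjacent to every $Z_i$.
3. Perform $\tau$ rounds. In each round, first trim every current cell with parameter $\theta$. Then, for each resulting cell $Y$, let $Z_{j+1}$ be the component of $\Gamma[X\setminus Y]$ containing $Z$. Call the procedure for $Y$ and $Z_1,\dots,Z_{j+1}$ with accuracy $\gamma'$.

The chop, the reveals, the trims and the calls each contribute at most $\gamma/4$ to the probability of harm. Each vertex undergoes boundedly many of these steps. Hence a sufficiently large $\Lambda$ meets all their requirements on the defect and bounds its growth.

It remains to show that a given vertex $v$, still unfixed after step 2, is likely to be settled. We follow the state of its cell. Let $\Pi$ be the part of a route to $v$ formed by the segments of index greater than $t$. It starts in $Z$ and has at most $L$ segments.

While $v$ is unfixed, call the first vertex of $\Pi$ in the cell of $v$ the *entry*. Its predecessor on $\Pi$ is fixed. The *mark* is the pair formed by the value of this predecessor and the segment containing the edge between the two.

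The entry only moves forward, and fixed values are monotone along a segment. So a mark that has been left never returns, and the mark changes fewer than $L(R+1)$ times.

Call a round *successful* if $v$ is settled at its end, or if the mark changes during its recursive call. We show that each round is successful with conditional probability at least $\theta/2$.

Assume that $v$ is unsettled after the trim. Let $z$ be the entry at that moment, and let $c$ be the value of its predecessor. The part of $\Pi$ before $z$ lies in $Z_{j+1}$, so $z$ is adjacent to $Z_{j+1}$.

Suppose the call settles $v$ with respect to $Z_1,\dots,Z_{j+1}$, but the round is unsuccessful. Then the cell of $v$ is no longer adjacent to $Z_{j+1}$, so the entry has moved past $z$. The mark is unchanged, so $z$ lies on a monotone segment between two vertices fixed at $c$, possibly coinciding with the second. Both $g^-$ and $g^+$ are feasible, so $z$ is now fixed at $c$ as well.

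Thus either $\bar y(z)=c$ at the start of the call, or the call harmed $z$. Because of the trim, the first event has probability less than $1-\theta$. The round therefore fails with probability at most $1-\theta+2\gamma'\le1-\theta/2$.

With probability at least $1-\gamma$ there are more than $L(R+1)$ successful rounds. They cannot all change the mark, so $v$ is settled. □

**Theorem 2.** *For all integers $R\ge1$ and all $\gamma\in(0,1]$ there is $\eta>0$ with the following property. In an instance of LocPot, let $h_0$ be feasible, and let $y$ be a random potential with $h_0\le y\le h_0+R$ that violates each pair with probability at most $\eta$. Then $y$ can be coupled with a random feasible potential $g$ such that $h_0\le g\le h_0+R$ and $\Pr[g(v)\ne y(v)]\le\gamma$ for every $v$.*

*Proof.* Apply Lemma 6 with $X=V$, $j=0$ and accuracy $\gamma/2$. For $j=0$, settled means fixed. Afterwards fix every remaining cell at $g^-$, and let $g(v)$ be the value at which $v$ was fixed. Then $g(v)=y(v)$ unless $v$ was harmed or left unsettled.

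For feasibility, consider an edge $uv$ at the first moment when one of its ends, say $u$, is fixed. The two bounds at that moment are feasible and agree at $u$, and $g(v)$ lies between them. Hence $g$ satisfies (1) on $uv$. □

## 6. The Approximation Scheme

The formulation $\mathcal K(\mathcal S)$ depends on the point being rounded. We therefore generate it inside the ellipsoid method, following the round-or-cut approach of [4].

**Theorem 3.** *For fixed $s$ and $\varepsilon>0$, there is a randomized algorithm for LocPot that runs in expected polynomial time and returns a feasible potential of expected cost at most $opt+\varepsilon\sum_FM_F$.*

*Proof.* It suffices to obtain error $5\varepsilon\sum_FM_F$ for $\varepsilon\le1$. Choose the constants in the following order.

- Put $m=\lceil8s/\varepsilon\rceil$, and take an integer $R$ with $77sm^2/R^2\le\varepsilon$.
- Take $\eta$ from Theorem 2 for range $2R$ and accuracy $\varepsilon/(2Rs)$.
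- Put $\beta=\min(\varepsilon,\eta)/4$, $\sigma=\min(\varepsilon/(4s),\eta/4)$ and $\lambda=2R+1+s$.

*Finding the point.* Given $\xi=(x,\pi)\in\mathcal K$, call a pair $(u,v)$ *near* if

$$\delta(u,v)-\bigl(x(v)-x(u)\bigr)\le2R+1.$$

For each near pair fix a path attaining $\delta(u,v)$. By (2), its length is at most $\lambda$.

Using Lemma 3, draw a polynomial list of decompositions in which each term and each of these paths is covered by at least a $1-2\beta$ fraction. By Chernoff's bound a random list has this property with high probability. The property can be checked, and we redraw if it fails.

*Accept* $\xi$ if it lies in $\mathcal K(\mathcal S)$ for every $\mathcal S$ in the list. Otherwise linear programming gives a violated inequality that is valid for some $\mathcal K(\mathcal S)$, and hence for all feasible potentials. A basic dual solution gives such an inequality with encoding length polynomial in the instance.

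Use this test as a separation routine over $\{\xi\in\mathcal K:f(\xi)\le c\}$. In polynomially many steps the ellipsoid method [18] either reaches an accepted point or proves that $opt>c$. After scaling the costs to integers, binary search on $c$ gives an accepted point with $f(\xi)\le opt$.

*Rounding it.* Choose $\mathcal S$ uniformly from the list of this point and sample $y^*$ by Lemma 5. The potential $\lfloor x\rfloor$ is feasible. Let $\tilde y$ be $y^*$ clipped to $[\lfloor x\rfloor-R,\lfloor x\rfloor+R]$. By Lemma 5(a), clipping affects a given term with probability at most $\varepsilon$. Hence

$$\mathbb E f(\tilde y)\le f(\xi)+(2\beta+3s\sigma+8s/m+\varepsilon)\sum_FM_F\le opt+4\varepsilon\sum_FM_F .$$

A pair that is not near is never violated by $\tilde y$, because of its range. A near pair is violated with probability at most $2\beta+2\sigma\le\eta$, by Lemma 5(b). So Theorem 2 applies to $\tilde y$.

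*Making it feasible.* Put $w(v)=\sum_{F\ni v}M_F$. Return a feasible potential $g$ minimizing

$$\sum_vw(v)\,|g(v)-\tilde y(v)|.$$

This is the dual of a minimum cost flow problem, so an integer optimum can be found in polynomial time. By Theorem 2, the expected minimum is at most

$$2R\cdot\frac{\varepsilon}{2Rs}\sum_vw(v)\le\varepsilon\sum_FM_F .$$

A term changes its cost only if one of its vertices changes its value. Thus $f(g)-f(\tilde y)$ is at most this minimum, which completes the proof. □

**Theorem 4.** *Fix $\varepsilon>0$. Given a planar digraph and a node-local objective with $0\le\varphi_j\le M$, a randomized algorithm finds in expected polynomial time a spanning arborescence rooted at $r$ of expected cost at most $opt+\varepsilon nM$. The same holds for 0–1 flows with prescribed node balances, whenever one exists.*

*Proof.* The digraph has at most $6n$ arcs, so at most $\varepsilon n/2$ nodes have degree greater than $\Delta_0=\lceil24/\varepsilon\rceil$. Ignoring their costs loses at most $\varepsilon nM/2$. Apply Lemma 1, and then Theorem 3 with accuracy $\varepsilon/2$.

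For flows, treat each weakly connected component separately and use the same graph $\widehat G$. Route the flow of each arc along its tail and head links, and forbid only the links to faces. Subtracting one fixed feasible flow gives a circulation with at most two consecutive allowed values on each link. The rest of the proof of Lemma 1 is unchanged. □

**Corollary 1.** *Fix $\varepsilon>0$ and $\Delta$. On planar digraphs of out-degree at most $\Delta$, with any number of colors, a randomized algorithm for MinCCA finds in expected polynomial time an arborescence of expected cost at most $opt+\varepsilon nd_{\max}$. If moreover all entries of $D$, including the diagonal, are positive and $d_{\max}/d_{\min}$ is bounded by a constant, expected cost at most $(1+\varepsilon)\,opt$ can be achieved.*

*Proof.* A node pays at most $M=\Delta d_{\max}$, so the first claim is Theorem 4 with accuracy $\varepsilon/\Delta$. For the second, at most $\Delta$ arcs leave the root. Hence $opt\ge(n-1-\Delta)d_{\min}\ge nd_{\min}/2$ when $n\ge2\Delta+2$, and it suffices to rescale $\varepsilon$. Smaller instances are solved by enumeration. □

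The error is never negative. By Markov's inequality, the best of several independent runs therefore has at most twice the stated error with high probability.

## 7. Conclusions

On planar digraphs of bounded out-degree, the changeover cost per node can be optimized to within any fixed fraction of $d_{\max}$ in randomized polynomial time. By Theorem 1, it is NP-hard to obtain the same guarantee without planarity, or to reduce the error to $n^{1-\alpha}d_{\max}$. The proof uses only that the costs are local and bounded, so it also covers turn penalties, degree-dependent costs and other non-convex node costs.

The scheme is not practical, since the exponent of its running time grows extremely fast with $1/\varepsilon$. For unbounded out-degree, Theorem 4 bounds the error in terms of the largest cost payable at one node, and we do not know whether error $\varepsilon nd_{\max}$ can be achieved. The question is also open for other minor-closed classes, where Temperley's bijection is not available.
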